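\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,multirow}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Regret}}

\title{Logarithmic Regret of Regularized Portfolio Ensembles\\ from a Single Determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Uziel and El-Yaniv that online Newton steps have logarithmic regret on exp-concave losses with an added convex regularizer. We place the gradients and steps of the whole run in one matrix of determinant one. The lengths of its columns control the regret, and Hadamard's inequality finishes the proof. The argument needs no inverse matrix, dual norm, rank-one update formula, log-determinant potential or eigenvalue. It applies to the original algorithm with the original parameters, and loses nothing in the constants.
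\end{abstract}

\section{Introduction}

In online portfolio selection \citep{Cover1991}, a natural way to limit risk is to penalize concentrated holdings. Such a penalty complicates the analysis: logarithmic regret rests on the exp-concavity of the loss, and adding a convex function can destroy that property. \citet{UE2016a} proposed a procedure, EREP, that takes a Newton step on the loss and leaves the penalty unlinearized. Their main theorem says that its regret is $O(\log T)$ for general exp-concave losses and convex penalties.

In this paper we prove that theorem by a simpler route. After a square is completed, round $t$ contributes $1-s_t$ to the rescaled regret bound, where $s_t$ is a sum of squares. We observe that $s_1,\dots,s_T$ are squared column lengths of a matrix of determinant one, which has only $n$ other columns in dimension $n$. Their product therefore cannot be small.

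\subsection{Online Portfolio Selection}

On day $t$ an investor chooses a probability vector $\mathbf b_t$ over $m$ stocks. The market then reveals the vector $\bX_t\in\reals^m$ of price ratios, and the investor's loss is $-\log\ip{\bX_t}{\mathbf b_t}$.

This is a case of online convex optimization, in which a learner picks $\bw_t$ from a convex set $\cB\subset\reals^n$ before seeing a loss function $f_t$. Given a fixed convex regularizer $r:\cB\to\reals$, the regret against $\bu\in\cB$ is
\[
\Reg_T(\bu)=\sum_{t=1}^T\bigl(f_t(\bw_t)+r(\bw_t)-f_t(\bu)-r(\bu)\bigr).
\]

\subsection{Sector Regularization}

Suppose that the stocks are grouped into $k$ sectors, and that each of $d$ trading algorithms is run separately on each sector. This gives $n=kd$ portfolios on day $t$, which form the columns of a matrix $\bP_t$. An ensemble is a point $\bw$ of the probability simplex in $\reals^n$, where $w_{ij}$ is the share of capital given to algorithm $i$ in sector $j$. Its loss and its penalty are
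\begin{equation}\label{eq:portfolio}
f_t(\bw)=-\log\ip{\bX_t}{\bP_t\bw},\qquad
r(\bw)=\lambda\max_{1\le j\le k}\sum_{i=1}^d w_{ij},
\end{equation}
with $\lambda\ge0$. The maximum is the $\ell_\infty/\ell_1$ group norm used for diversification by \citet{JB2015}.

\subsection{Related Work and Contributions}

For $r=0$ the procedure is the Online Newton Step of \citet{HAK2007}. Leaving $r$ unlinearized, and shifting its time index in the analysis, is due to \citet{Duchi2010}. \citet{UE2016a,UE2016b} combine these ideas. Both papers state the theorem with three supporting lemmas and defer the proof, which can be completed by standard mirror descent arguments. For later work on composite losses see \citet{Joulani2017} and \citet{Yang2024}.

The analyses of Newton steps known to us first bound the regret by a sum $\sum_t\bg_t^\top A_t^{-1}\bg_t$, where $\bg_t$ is the gradient and $A_t$ is the algorithm's matrix. They then bound this sum by the \emph{elliptical potential lemma}, which has its roots in online regression \citep{Vovk2001,AW2001}. The lemma is proved from a log-determinant inequality by \citet{Hazan2019}, and from the matrix determinant lemma by \citet{Orabona2019} and, recently, by \citet{Bai2026}. \citet{Carpentier2020} give another proof. \citet{Gupta2017} bound the same sum by a follow-the-leader argument over matrices, and \citet{Hoeven2018} reach it through Gaussian exponential weights.

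Our contribution is Lemma~\ref{lem:det}, whose few lines replace both the reduction to this sum and its estimation. Two older facts are close to it. First, the unconstrained minimum of our $s_t$ is the conversion factor of recursive least squares, which is known to be a squared residual \citep{Haykin2002}. Second, bounding $\det A_T$ by the product of its diagonal entries is a familiar last step of the usual argument \citep{Vovk2001}. We know of no earlier proof that applies Hadamard's inequality to one matrix containing all the steps. Lemmas~\ref{lem:exp} and~\ref{lem:min} are known, and we prove them only for completeness.

\section{The Regularized Ensemble Procedure}

Vectors are columns, $\|\cdot\|$ is the Euclidean norm, and $\|\bx\|_A^2=\bx^\top A\bx$. Algorithm~\ref{alg} gives the procedure for general losses. EREP is the case~\eqref{eq:portfolio}, started from the uniform vector. As in the original theorem, the minimizers are assumed to exist. They do whenever $\cB$ is compact and $r$ is lower semicontinuous.

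\begin{algorithm}[ht]
\caption{Regularized Newton steps \citep{UE2016a}}\label{alg}
\begin{algorithmic}[1]
\State Input: $\eta,\epsilon>0$ and $\bw_1\in\cB$. Set $A_0=\epsilon I_n$.
\For{$t=1,\dots,T$}
\State Play $\bw_t$, and set $\bg_t=\nabla f_t(\bw_t)$ and $A_t=A_{t-1}+\bg_t\bg_t^\top$.
\State Let $\bw_{t+1}$ minimize $\ip{\bg_t}{\bw-\bw_t}+r(\bw)+\frac{\eta}{2}\|\bw-\bw_t\|_{A_t}^2$ over $\bw\in\cB$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}

A function $f$ is \emph{$\alpha$-exp-concave} if $e^{-\alpha f}$ is concave. We start with the two known facts. The first is a normalized form of Lemma~3 of \citet{HAK2007}. The second is the quadratic growth of a strongly convex function around its minimizer.

\begin{lemma}\label{lem:exp}
Let $f$ be differentiable and $2$-exp-concave on $\cB$, let $\bu,\bw\in\cB$, and suppose that $z=\ip{\nabla f(\bw)}{\bu-\bw}$ satisfies $|z|<\frac12$. Then $(1+z)^2\le 1+2\bigl(f(\bu)-f(\bw)\bigr)$.
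\end{lemma}

\begin{proof}
A concave function lies below its tangent, so $e^{-2f(\bu)}\le e^{-2f(\bw)}(1-2z)$. Hence
\[
2\bigl(f(\bu)-f(\bw)\bigr)\ge-\log(1-2z)\ge 2z+z^2 .
\]
In the last inequality, the difference of the two sides vanishes at $0$, and its derivative $2z(1+2z)/(1-2z)$ has the sign of $z$.
\end{proof}

\begin{lemma}\label{lem:min}
Suppose that $F(\bw)-\|\bw\|_A^2$ is convex on $\cB$ and that $\bx$ minimizes $F$ over $\cB$. Then $F(\bx)+\|\bu-\bx\|_A^2\le F(\bu)$ for all $\bu\in\cB$.
\end{lemma}

\begin{proof}
The function $\phi(\bw)=F(\bw)-\|\bw-\bx\|_A^2$ is also convex, so for $0<\theta\le1$,
\[
F(\bx)\le F\bigl(\bx+\theta(\bu-\bx)\bigr)\le(1-\theta)F(\bx)+\theta\phi(\bu)+\theta^2\|\bu-\bx\|_A^2 .
\]
Thus $F(\bx)\le\phi(\bu)+\theta\|\bu-\bx\|_A^2$. Let $\theta\to0$.
\end{proof}

The next lemma is the new step.

\begin{lemma}\label{lem:det}
For $t=1,\dots,T$, let $\bg_t,\bv_t\in\reals^n$ be any vectors with $\|\bg_t\|\le G$, and put
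\[
s_t=\|\bv_t\|^2+\sum_{i<t}\ip{\bg_i}{\bv_t}^2+\bigl(1+\ip{\bg_t}{\bv_t}\bigr)^2 .
\]
Then $s_1s_2\cdots s_T\ge(1+TG^2)^{-n}$.
\end{lemma}

\begin{proof}
Consider the square matrix of order $n+T$
\[
M=\begin{pmatrix}
I_n & \bv_1 & \bv_2 & \cdots & \bv_T\\
\bg_1^\top & 1+\ip{\bg_1}{\bv_1} & \ip{\bg_1}{\bv_2} & \cdots & \ip{\bg_1}{\bv_T}\\
\bg_2^\top & 0 & 1+\ip{\bg_2}{\bv_2} & \cdots & \ip{\bg_2}{\bv_T}\\
\vdots & \vdots & & \ddots & \vdots\\
\bg_T^\top & 0 & 0 & \cdots & 1+\ip{\bg_T}{\bv_T}
\end{pmatrix}.
\]
For each $t$, subtract from column $n+t$ the combination of the first $n$ columns with coefficients $\bv_t$. The result is lower triangular with unit diagonal, so $\det M=1$. Each of the first $n$ columns of $M$ has squared length at most $1+TG^2$, and column $n+t$ has squared length $s_t$. Hadamard's inequality\footnote{For a real square matrix, $(\det M)^2$ is at most the product of the squared column lengths \citep{Hadamard1893}. To see this, subtract from each column its orthogonal projection on the span of the earlier ones. This keeps the determinant and lengthens no column. It also makes $M^\top M$ diagonal, in which case equality holds.} gives $1\le(1+TG^2)^n\,s_1\cdots s_T$.
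\end{proof}

We can now prove Theorem~1 of \citet{UE2016a}, with explicit constants.

\begin{thm}\label{thm:main}
Let $\cB\subset\reals^n$ be convex with diameter at most $D$, and let $r:\cB\to\reals$ be convex. Let each $f_t$ be differentiable and $\alpha$-exp-concave on $\cB$, with $\|\nabla f_t\|\le G$. Run Algorithm~\ref{alg} with $\eta=\frac12\min\{\alpha,\frac1{4GD}\}$ and $\epsilon=\frac1{\eta^2D^2}$. Then for every $T\ge1$ and $\bu\in\cB$,
\[
\Reg_T(\bu)\le\frac{1+n\log(1+T/64)}{2\eta}+r(\bw_1)-\inf_{\cB}r .
\]
\end{thm}

The infimum is finite, because a convex function has an affine minorant and $\cB$ is bounded. The regret is therefore $O(\log T)$.

\begin{proof}
\emph{Units.} Use $\bw/D$ as the variable, and multiply $f_t$ and $r$ by $\eta$. This turns $\bg_t$ into $\eta D\bg_t$. With $\eta^2D^2A_t$ in place of $A_t$, the run becomes a run of Algorithm~\ref{alg} with both parameters equal to $1$, and the objective and the regret are multiplied by $\eta$. We may therefore assume that $\eta=\epsilon=D=1$, $G\le\frac18$ and $\alpha\ge2$. Then $e^{-2f_t}=(e^{-\alpha f_t})^{2/\alpha}$ is concave.

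\emph{One round.} Doubling the objective and adding $1$ shows that $\bw_{t+1}$ minimizes
\[
F_t(\bw)=\|\bw-\bw_t\|_{A_{t-1}}^2+\bigl(1+\ip{\bg_t}{\bw-\bw_t}\bigr)^2+2r(\bw).
\]
Take $\bv_t=\bw_{t+1}-\bw_t$ in Lemma~\ref{lem:det}, so that $F_t(\bw_{t+1})=s_t+2r(\bw_{t+1})$. By Lemma~\ref{lem:min} with $A=A_t$, and then by Lemma~\ref{lem:exp} with $|z|\le\frac18$,
\begin{align*}
s_t+2r(\bw_{t+1})+\|\bu-\bw_{t+1}\|_{A_t}^2
&\le F_t(\bu)\\
&\le\|\bu-\bw_t\|_{A_{t-1}}^2+1+2\bigl(f_t(\bu)-f_t(\bw_t)\bigr)+2r(\bu).
\end{align*}

\emph{All rounds.} Sum over $t$. The distances telescope, and $\|\bu-\bw_1\|_{A_0}^2\le1$. By $1-s\le-\log s$ and Lemma~\ref{lem:det},
\[
2\bigl(\Reg_T(\bu)+r(\bw_{T+1})-r(\bw_1)\bigr)
\le1+\sum_{t=1}^T(1-s_t)
\le1-\log\prod_{t=1}^Ts_t
\le1+n\log\Bigl(1+\frac T{64}\Bigr).\qedhere
\]
\end{proof}

For portfolios, \citet{UE2016a} leave $\eta$ and $\epsilon$ to be set from the market variability, as in \citet{Agarwal2006}. The corollary makes this choice explicit.

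\begin{cor}
Suppose that every entry of each $\bX_t$ is positive and at least $c$ times its largest entry, where $0<c\le1$. Let $n=kd$, $\eta=c/(8\sqrt{2n})$ and $\epsilon=64n/c^2$. Then for every $\lambda\ge0$ and every ensemble $\bu$, EREP satisfies
\[
\Reg_T(\bu)\le\frac{4\sqrt{2n}}{c}\bigl(1+n\log(1+T/64)\bigr).
\]
\end{cor}

\begin{proof}
In~\eqref{eq:portfolio} the function $e^{-f_t}$ is linear, so we may take $\alpha=1$. Each coordinate of $-\nabla f_t$ is a ratio of two weighted averages of the entries of $\bX_t$, so we may take $G=\sqrt n/c$. The simplex has diameter at most $\sqrt2$. Finally, some sector always holds at least $1/k$ of the capital, so the uniform vector $\bw_1$ minimizes $r$. Apply Theorem~\ref{thm:main}.
\end{proof}

\section{Numerical Example and Comparison}

Nothing in this section is needed for the proof. To illustrate Lemma~\ref{lem:det}, take $n=1$, $\bg_t=1$ and $\bv_t=-1/(t+1)$. For $T=2$,
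\[
M=\begin{pmatrix}1&-1/2&-1/3\\ 1&1/2&-1/3\\ 1&0&2/3\end{pmatrix}.
\]
The columns are orthogonal, and their squared lengths $3$, $\frac12$, $\frac23$ have product $1$. For general $T$ we get $s_t=t/(t+1)$ and $\prod_ts_t=1/(T+1)$, so the lemma holds with equality.

Table~\ref{tab} compares our proof with the shortest other one we know, which combines the textbook analysis of Newton steps with the argument of \citet{Duchi2010}. That proof replaces the step actually taken by the worst possible step, which brings in $A_t^{-1}$. Three further steps then remove the inverse again. Lemma~\ref{lem:det} holds for arbitrary steps, so it accepts whatever the constraint and the regularizer produce, and no inverse arises.

\begin{table}[ht]
\centering\small
\caption{Steps of the standard proof and their counterparts here.}\label{tab}
\medskip
\begin{tabular}{ll}
\toprule
Standard proof & This paper\\
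\midrule
Quadratic lower bound from exp-concavity & Same (Lemma~\ref{lem:exp})\\
Optimality of the update & Same (Lemma~\ref{lem:min})\\
Telescoping of distances, and $1-s\le-\log s$ & Same\\
\midrule
Fenchel--Young inequality for $\|\cdot\|_{A_t}$ and $\|\cdot\|_{A_t^{-1}}$ & \multirow{4}{*}{Hadamard's inequality (Lemma~\ref{lem:det})}\\
The identity $\bg_t^\top A_t^{-1}\bg_t=1-\det A_{t-1}/\det A_t$ & \\
A second telescoping sum, of $\log\det A_t$ & \\
A separate estimate of $\det A_T$ & \\
\bottomrule
\end{tabular}
\end{table}

The shorter route gives a bound that is at least as good. Summing the lemmas stated by \citet{UE2016a} yields Theorem~\ref{thm:main} with $\log T$ in place of $\log(1+T/64)$, which is weaker for all $T\ge2$. The elliptical potential lemma also follows. The choice $\bv_t=-A_t^{-1}\bg_t$, with $A_0=I_n$, gives $s_t=1-\bg_t^\top A_t^{-1}\bg_t$. Applying the AM--GM inequality to the first $n$ squared column lengths of $M$ then gives the usual form
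\[
\sum_{t=1}^T\bg_t^\top A_t^{-1}\bg_t\le n\log\Bigl(1+\frac1n\sum_{t=1}^T\|\bg_t\|^2\Bigr).
\]

\section{Conclusions}

The regret bound for EREP follows from two elementary convexity facts and one matrix of determinant one. The convexity facts are the usual ones, and the simplification lies in the linear algebra. Taking $r=0$ gives the same simplification for the Online Newton Step itself. Like the original theorem, the result concerns the penalized loss with a fixed regularizer. It says nothing about the Sharpe ratio, or about sector groupings that change over time.

\end{document}
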